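# The Price of Adaptivity for Nonconvex Composite Objectives with Arbitrarily Inexact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Sivrikaya and Albayrak showed that adaptive mirror descent, fed with arbitrary gradient estimates, keeps the sum of its squared gradient mappings below $O(L^2+R^2)$ plus ten times the total squared estimation error. Here $L$ is the smoothness constant and $R$ is the range of the objective, both unknown. We determine how far this inequality can be improved, for $L,R\ge1$, by methods that see the estimates but no function values.

For deterministic methods and every non-integer constant $C>1$ in front of the error, we characterise all attainable bounds up to a constant factor. If $k<C<k+1$ for an integer $k\ge1$, the best bound in terms of $LR$ has order $(LR)^{1+1/k}$. Among bounds homogeneous of degree two, $L^2+R^2$ is optimal for every $C>1$. For randomised methods, with guarantees in expectation and a sufficiently large constant $C$, the best bound in terms of $LR$ has order $LR\ln\ln(16LR)$. The upper bounds cover composite objectives in every finite-dimensional normed space, with the gradient mapping evaluated at parameters chosen by the method. The lower bounds already hold on the real line.

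## 1 Introduction

We consider the composite problem
$$
\min_{x\in\mathcal K}\{f(x):=l(x)+r(x)\},
$$
where $l$ is $L$-smooth and possibly nonconvex, $r$ is a known convex function, $\mathcal K$ is closed and convex, and $0\le f\le R$ on $\mathcal K$. At each query $x_t$, a method receives an estimate $d_t$ of $\nabla l(x_t)$ with error $\sigma_t=\|d_t-\nabla l(x_t)\|_*$.

Shao, Sivrikaya and Albayrak [1] combine mirror descent, adaptive stepsizes and a Frank–Wolfe style update. With its control parameters set to one, their Theorem 3.2 bounds the gradient mapping $\mathcal G_{\mathcal K}$ by
$$
\sum_{t=1}^T\|\mathcal G_{\mathcal K}(x_t,\nabla l(x_t),\eta_t)\|^2\le 16L^2+8R^2+8R+10\sum_{t=1}^T\sigma_t^2. \tag{1}
$$
The method knows neither $L$ nor $R$, and the proof works for every sequence $\{d_t\}$. This generality matters in [1], because zeroth-order estimates are biased and the analysis of recursive momentum controls only the sum of the squared errors.

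If $L$ is known, the right-hand side can be replaced by $2LR+\sum_t\sigma_t^2$. The term $L^2+R^2$ can be as large as $(LR)^2$. For unbiased, bounded noise, a search over stepsizes reduces the cost of adaptivity to logarithmic factors [7]. One might therefore expect that (1) can be improved to nearly $LR$, perhaps with a larger constant in place of $10$.

We show that no deterministic method achieves this. The constant in front of the error determines the exponent of $LR$. Roughly speaking, a method with error constant $C$ can afford fewer than $C$ stepsize schedules, and cycling through that many schedules is optimal.

Write $A(L,R)$ for the error-free part of a bound such as (1), and $C$ for its error constant. For $L,R\ge1$ and methods without access to function values, we prove the following.

- Let $k<C<k+1$ for an integer $k\ge1$. A deterministic method attains a constant multiple of $A$ if and only if there is $b>0$ such that any $k+1$ pairs $(L_i,R_i)$ satisfy $\max_iA(L_i,R_i)\ge b\min_{i<j}L_jR_i$.
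- For such $C$, the optimal deterministic exponent of $LR$ is $1+1/k$. With the constant $10$ of (1), one can attain $O(\min\{L^2+R^2,(LR)^{10/9}\})$.
- Every deterministic bound that is homogeneous of degree two is $\Omega(L^2+R^2)$, however large $C$ is. In this sense the first part of (1) is optimal. Its constant $10$ can be lowered to any $C>1$.
- For randomised methods and sufficiently large $C$, the optimal bound in expectation, as a function of $LR$, has order $LR\ln\ln(16LR)$.

Section 2 discusses earlier work. Section 3 treats deterministic methods, Section 4 treats randomised ones, and Section 5 lists what remains open. The appendix contains the proofs.

## 2 Related Work

The stepsizes of [1] and of its conference version [2] descend from AdaGrad [3], whose nonconvex analysis was developed in [4,5]. Bounded function values are also assumed in [6]. Lower bounds for particular AdaGrad variants appear in [11,12,13], and the price of adaptivity within a class of trust-region methods is studied in [14]. Our deterministic lower bound allows any rule for choosing the queries and the output distribution.

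Attia and Koren [7] and Khaled and Jin [8] match tuned nonconvex stochastic gradient descent up to logarithmic factors, with high probability and under unbiased noise. Khaled and Jin also show that its rate in expectation cannot be matched without tuning. Carmon and Hinder [9] prove lower bounds on the price of adaptivity in stochastic convex optimisation. These results concern unbiased oracles. To our knowledge, the trade-off between the two parts of (1) under arbitrary errors has not been determined before.

Several of our tools have earlier sources. Hard univariate functions are built by interpolation in [16]. Chewi, Bubeck and Salim [15] use an oracle with constant answers against deterministic gradient-only methods when $L$ is known, and show that randomisation helps in that model. Our construction fits several functions of different smoothness to one run, so that each answer is badly wrong for at most one of them.

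Sampling a gradient on a segment to estimate the decrease along it is used in [17,18]. Bisection over stepsizes gives a doubly logarithmic overhead for convex problems in [10]. Our search procedure is the usual weighting argument for binary search with wrong answers [19,20].

## 3 Deterministic Adaptive Composite Mirror Descent

### 3.1 Guarantees under Arbitrary Errors

Let $\mathbb X$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\mathcal K\subseteq\mathbb X$ be nonempty, closed and convex, and let $r:\mathbb X\to\mathbb R$ be convex. Let $\phi$ be differentiable and $1$-strongly convex on $\mathcal K$, with Bregman divergence $\mathcal B_\phi$. We call these data the *setting*. As in [1], define
$$
\mathcal P_{\mathcal K}(x,d,\eta)=\arg\min_{y\in\mathcal K}\{\langle d,y\rangle+r(y)+\eta\mathcal B_\phi(y,x)\},\qquad
\mathcal G_{\mathcal K}(x,d,\eta)=\eta\,(x-\mathcal P_{\mathcal K}(x,d,\eta)).
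$$
For $L,R\ge1$, an *$(L,R)$-instance* is a differentiable function $l$ with the following two properties.

**Assumption 1.** $\|\nabla l(x)-\nabla l(y)\|_*\le L\|x-y\|$ for all $x,y\in\mathbb X$.

**Assumption 2.** $f=l+r$ takes values in $[0,R]$ on $\mathcal K$.

A *method* is given the setting and a budget $T$, but not $L$ or $R$. It queries $x_1,\dots,x_T\in\mathcal K$ in turn and receives only the answers $d_1,\dots,d_T$. It also chooses parameters $\eta_t\ge1$ and probabilities $w_t$, and it returns $x_t$ with probability $w_t$. Put
$$
\gamma_t=\|\mathcal G_{\mathcal K}(x_t,\nabla l(x_t),\eta_t)\|,\qquad \sigma_t=\|d_t-\nabla l(x_t)\|_*.
$$
The method is *deterministic* if the answers determine its queries, parameters and probabilities. The update rule behind (1) is deterministic in this sense, with $w_t=1/T$.

**Definition 1.** Let $A:[1,\infty)^2\to(0,\infty)$ and $C\ge0$. A deterministic method has the *guarantee* $(A,C)$ if
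$$
T\sum_{t=1}^Tw_t\gamma_t^2\le A(L,R)+C\sum_{t=1}^T\sigma_t^2 \tag{2}
$$
for every setting, every $T$, all $L,R\ge1$, every $(L,R)$-instance and all answers.

In the Euclidean setting, $\|\mathcal G_{\mathcal K}\|$ is nondecreasing in $\eta$ [23, Theorem 10.9], so (2) implies the same bound at the fixed parameter $\eta=1$. If also $\mathcal K=\mathbb X$ and $r=0$, then $\gamma_t$ is the gradient norm.

We use three estimates for a single step. Part (a) is standard [21], and part (b) is a Bregman form of an argument in [22].

**Proposition 1.** *Consider an $(L,R)$-instance, a point $x\in\mathcal K$, a dual vector $d$ and $\eta>0$. Put*
$$
v=\mathcal P_{\mathcal K}(x,d,\eta),\quad a=\eta\|v-x\|,\quad \gamma=\|\mathcal G_{\mathcal K}(x,\nabla l(x),\eta)\|,\quad \sigma=\|d-\nabla l(x)\|_*.
$$
*Then*

(a) $|\gamma-a|\le\sigma$;

(b) $\gamma^2+(1-L/\eta)a^2\le2\eta(f(x)-f(v))+\sigma^2$;

(c) $\gamma^2\le2R\max\{\eta,L\}$.

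Summing (b) with $\eta=L$ gives the tuned bound $2LR+\sum_t\sigma_t^2$. Now suppose that mirror descent runs with a fixed $\eta$ until the observed sum $\sum_ta_t^2$ reaches $S$. If $L\ll\eta\ll S/R$, then (b) forces the total squared error to be at least about $S$. Each instance thus has a window $[L,S/R]$ of useful parameters. Both of our bounds depend on how many of these windows can be disjoint.

### 3.2 A Lower Bound

**Theorem 1.** *Let $n\ge2$ be an integer, let $0\le C<n$, and let $(L_i,R_i)\in[1,\infty)^2$ for $i=1,\dots,n$. Put*
$$
S=\min_{i<j}L_jR_i
$$
*and let $T\ge S^2$. Take $\mathbb X=\mathbb R$, $\phi(x)=x^2/2$, $r=0$, and either $\mathcal K=\mathbb R$ or $\mathcal K=[-D,D]$ with $D\ge2^T$. For every deterministic method there are an index $i$, a $1$-Lipschitz $(L_i,R_i)$-instance and answers $d_t$ such that*
$$
T\sum_{t=1}^Tw_t\gamma_t^2\ge\frac{n-C}{384n^2}\,S+C\sum_{t=1}^T\sigma_t^2.
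$$

*Sketch of the proof.* All answers have the same small magnitude. Once the queries are known, we build $n$ functions. The $i$-th function keeps a fixed slope at as many queries as possible, and regains the lost height in the gaps between them. It must flatten where the queries are dense at its own scale. Regions that are dense at a later scale are so short that it can keep its slope across them. Each query is therefore flattened in at most one function, and averaging over the $n$ functions gives the threshold $C=n$.

Theorem 1 also covers randomised methods that satisfy (2) for every outcome of their random choices, since those choices can be fixed.

### 3.3 Mirror Descent with Several Stepsize Schedules

The matching method runs mirror descent in blocks. A block keeps its parameter $\eta$ until the observed squared gradient mappings exhaust a budget $s$. A global counter $Z$ plays the role of the AdaGrad accumulator.

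**Algorithm 1: Block$(\eta,s)$.** Set $W=0$ and repeat the following from the current point $x_t$, increasing $t$ after each iteration.

1. Query $d_t$. Compute $v_t=\mathcal P_{\mathcal K}(x_t,d_t,\eta)$ and $a_t=\eta\|v_t-x_t\|$.
2. If $W+a_t^2<s$, the iteration is *regular*. Set $\eta_t=\eta$ and $x_{t+1}=v_t$, and add $a_t^2$ to $W$.
3. Otherwise the iteration is *closing*. Set $\eta_t=1$ and $x_{t+1}=x_t$, add $s+\|\mathcal G_{\mathcal K}(x_t,d_t,1)\|^2$ to $Z$, and end the block.

In a closing iteration, $\eta_t=1$ is chosen after $d_t$ is seen. By Proposition 1(c), this keeps $\gamma_t^2$ at most $2LR$ even when $\eta$ is far too large. The choice has no effect on $\gamma_t$ in the unconstrained Euclidean setting with $r=0$.

**Algorithm 2: Cyclic mirror descent.** The inputs are $x_1\in\mathcal K$, a number $\delta\in(0,1/8]$ and schedules $h_1,\dots,h_k:[1,\infty)\to[1,\infty)$. Set $Z=\delta^{-3}$ and repeat the following *cycle*.

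1. Set $S=\delta^3Z$ and $s=\delta Z$. These values stay fixed during the cycle.
2. For $i=1,\dots,k$, run Block$(h_i(S)/\delta,\,s)$.

Stop after $T$ queries and use $w_t=1/T$.

**Theorem 2.** *Let $k\ge1$ be an integer and $C>k$. Suppose that $A(L,R)\ge LR$ and that, for all $L,R\ge1$,*
$$
S\ge A(L,R)\quad\Longrightarrow\quad L\le h_i(S)\le S/R\ \text{ for some } i\in\{1,\dots,k\}. \tag{3}
$$
*There are $\delta$ and $B$, depending only on $k$ and $C$, for which Algorithm 2 has the guarantee $(BA,C)$.*

*Sketch of the proof.* Once $Z$ is large, every cycle contains a block whose parameter lies in the window of the instance. That block contributes at most about $-Cs$ to $\sum_t(\gamma_t^2-C\sigma_t^2)$. Each of the other $k-1$ blocks contributes at most about $Cs/(C-1)$. The sum of these bounds is negative exactly when $C>k$.

### 3.4 The Attainable Guarantees

Theorems 1 and 2 match because a family of closed intervals with no $k+1$ disjoint members can be pierced by $k$ points.

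**Theorem 3.** *Let $k\ge1$ be an integer, let $k<C<k+1$, and let $A:[1,\infty)^2\to(0,\infty)$. The following are equivalent.*

(i) *Some deterministic method has the guarantee $(BA,C)$ for some constant $B$.*

(ii) *There is $b>0$ such that any $k+1$ pairs $(L_i,R_i)\in[1,\infty)^2$ satisfy*
$$
\max_iA(L_i,R_i)\ge b\min_{i<j}L_jR_i.
$$

The first consequence gives the best bound in terms of $LR$.

**Corollary 1.** *Let $k\ge1$ be an integer.*

(a) *If $C>k$, then Algorithm 2 with $h_i(S)=S^{i/(k+1)}$ and a suitable $\delta$ has the guarantee $(BA_k,C)$, where $B$ depends only on $k$ and $C$, and*
$$
A_k(L,R)=\min_{1\le i\le k}\max\Big\{L^{\frac{k+1}{i}},\,R^{\frac{k+1}{k+1-i}}\Big\}\le(LR)^{1+1/k}.
$$

(b) *If $C<k+1$ and a deterministic method has the guarantee $(A,C)$, then for every $P\ge1$,*
$$
\sup_{LR=P}A(L,R)\ge\frac{k+1-C}{384(k+1)^2}\,P^{1+1/k}.
$$

In particular, no constant $C$ permits a deterministic bound $(LR)^{1+o(1)}$. For odd $k$, the index $i=(k+1)/2$ shows that $A_k\le L^2+R^2$. Taking $k=9$ therefore replaces the first part of (1) by $O(\min\{L^2+R^2,(LR)^{10/9}\})$ and keeps the constant $10$. Taking $k=1$ keeps $O(L^2+R^2)$ and allows any $C>1$.

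These bounds hold for every sequence of answers. They can therefore be used in expectation with any estimator, including the zeroth-order estimators of [1].

Multiplying the objective and the estimates by $\lambda$ multiplies the squared gradients and squared errors by $\lambda^2$. Among bounds that scale in the same way, the one in [1] is optimal.

**Corollary 2.** *Suppose that $A(\lambda L,\lambda R)=\lambda^2A(L,R)$ for all $\lambda,L,R\ge1$. If a deterministic method has the guarantee $(A,C)$ for some finite $C$, then*
$$
\inf_{L,R\ge1}\frac{A(L,R)}{L^2+R^2}>0.
$$

## 4 Randomised Adaptive Composite Mirror Descent

The functions in Theorem 1 regain height between the queries, and a query at a random position can detect this. We say that a randomised method has the guarantee $(A,C)$ *in expectation* if (2) holds after taking expectations of both sides. The instance is fixed before the run. The oracle may be random and may depend on the whole past, but not on the method's future random choices.

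A *probing block* is Algorithm 1 with two changes to each regular iteration.

- The next point is $x_{t+1}=(x_t+v_t)/2$.
- An extra query, called a *probe*, is made at a uniformly random point $y_t$ of the segment $[x_t,x_{t+1}]$. Its answer is $d'_t$.

When the block ends, let $Q$ be the sum of $\|d'_t-d_t\|_*^2$ over its regular iterations. The block reports *up* if $Q>s/64$, and *down* otherwise. The next lemma shows that a misleading report requires a large error.

**Lemma 1.** *Run a probing block with parameters $(\eta,s)$ on an $(L,R)$-instance. Let $\mathcal E_{\rm b}$ be the total squared error of its queries, including the probes.*

(a) *If $\eta\ge16L$ and the block reports up, then $\mathcal E_{\rm b}\ge s/256$.*

(b) *Suppose that $R\max\{\eta,L\}\le s/4096$. Conditionally on the past at the start of the block, the probability that it reports down with $\mathcal E_{\rm b}<s/256$ is at most $e^{-4}$.*

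We use these reports in a binary search that tolerates wrong answers.

**Algorithm 3: Mirror descent with a randomised stepsize search.** Choose $x_1\in\mathcal K$, set $Z=2$, and repeat the following cycle.

1. Set $J=\lceil\log_2Z\rceil$, $m=\lceil5\log_2(J+1)\rceil$ and $s=Z/m$. Give weight $1$ to each index $0,\dots,J$.
2. Repeat $m$ times:
   - Choose a weighted median $j$ and run a probing block with parameters $(2^j,s)$.
   - If it reports up, halve the weights of all indices $i\le j$. Otherwise halve those of all indices $i\ge j$.

Stop after $T$ queries, counting the probes. Return a uniformly random query among those that are not probes.

**Theorem 4.** *There are absolute constants $B$ and $C$ such that Algorithm 3 has the guarantee $(B\,LR\ln\ln(16LR),\,C)$ in expectation.*

Among bounds that depend only on $LR$, the doubly logarithmic factor cannot be removed.

**Theorem 5.** *For every $C\ge0$ there are $c,P_0>0$ with the following property. If a randomised method has the guarantee $(A,C)$ in expectation, even only in the setting $\mathcal K=\mathbb X=\mathbb R$, $r=0$, $\phi(x)=x^2/2$, then*
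$$
\sup_{LR=P}A(L,R)\ge cP\ln\ln P\qquad\text{for all }P\ge P_0.
$$

## 5 Conclusion

Under arbitrary gradient errors, deterministic methods that do not know $L$ and $R$ pay a polynomial price. The optimal exponent of $LR$ is $1+1/\lfloor C\rfloor$ for every non-integer error constant $C>1$, and the bound of [1] is optimal among homogeneous ones. Random probes reduce the price to a doubly logarithmic factor in expectation.

We have not determined the optimal exponent at integer values of $C$, nor the least error constant for which the bound of Theorem 4 is attainable. Our lower bounds use biased answers and exclude function values. They therefore concern inequalities of the form (1), and do not apply to methods that exploit unbiasedness or test for descent with function values.

## Appendix A: Missing Proofs

### A.1 Proof of Proposition 1

The optimality condition for $v$ gives, for all $y\in\mathcal K$,
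$$
\begin{aligned}
\langle d,v-y\rangle+r(v)-r(y)&\le\eta\langle\nabla\phi(v)-\nabla\phi(x),y-v\rangle\\
&=\eta\,[\mathcal B_\phi(y,x)-\mathcal B_\phi(y,v)-\mathcal B_\phi(v,x)].
\end{aligned} \tag{4}
$$
Put $g=\nabla l(x)$ and $\bar v=\mathcal P_{\mathcal K}(x,g,\eta)$. Then (4) also holds with $(g,\bar v)$ in place of $(d,v)$.

(a) Add (4) for $v$ with $y=\bar v$ to (4) for $\bar v$ with $y=v$. Strong convexity gives $\eta\|v-\bar v\|^2\le\sigma\|v-\bar v\|$. Hence $|\gamma-a|\le\eta\|v-\bar v\|\le\sigma$.

(b) Add (4) for $v$ with $y=\bar v$ to (4) for $\bar v$ with $y=x$. This gives
$$
\begin{aligned}
\langle g,v-x\rangle+r(v)-r(x)&\le\sigma\|v-\bar v\|-\eta\,[\mathcal B_\phi(\bar v,v)+\mathcal B_\phi(v,x)+\mathcal B_\phi(x,\bar v)]\\
&\le\sigma\|v-\bar v\|-\frac\eta2\|v-\bar v\|^2-\frac{a^2+\gamma^2}{2\eta}\\
&\le\frac{\sigma^2-a^2-\gamma^2}{2\eta}.
\end{aligned}
$$
By smoothness, $f(v)-f(x)$ is at most the left-hand side plus $La^2/(2\eta^2)$. Multiplying by $2\eta$ proves (b).

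(c) By (4) for $\bar v$ with $y=x$, we have $\langle g,\bar v-x\rangle+r(\bar v)-r(x)\le-\gamma^2/\eta$. For $\theta=\min\{1,\eta/L\}$, smoothness of $l$ and convexity of $r$ yield
$$
-R\le f(x+\theta(\bar v-x))-f(x)\le-\frac{\theta\gamma^2}{\eta}+\frac{L\theta^2\gamma^2}{2\eta^2}\le-\frac{\theta\gamma^2}{2\eta}.
$$
Thus $\gamma^2\le2R\eta/\theta=2R\max\{\eta,L\}$. ∎

### A.2 Proof of Theorem 1

Define
$$
u=\sqrt{\frac{S}{192nT}},\qquad \epsilon=\frac{n-1}{n}\,u,\qquad \omega_i=\frac{3u}{L_i},\qquad M_i=\frac{R_i}{16u}.
$$
Since $T\ge S^2$ and $S\ge1$, we have $u^2\le1/(192S)\le1/192$. In particular, $\omega_i\le3u\le1$ and $\omega_i\le M_i/4$.

**Step 1: the answers.** The oracle maintains an interval, initially $[-2^T,2^T]$. If a query is at or to the right of the midpoint, it answers $\epsilon$ and keeps the left half. Otherwise it answers $-\epsilon$ and keeps the right half. The final interval has length $2$. Its midpoint $z$ satisfies
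$$
|x_t-z|\ge1,\qquad d_t=\epsilon\operatorname{sgn}(x_t-z)\qquad(t=1,\dots,T). \tag{5}
$$
This fixes all $x_t$, $\eta_t$ and $w_t$. We now construct $n$ instances for this one run.

**Step 2: crowded cells.** For each $i$, partition $\mathbb R$ into half-open intervals of length $M_i$, called the *cells of level $i$*. Such a cell is *crowded* if it contains more than $M_i/(8\omega_i)$ queries, counted with multiplicity. The number of crowded cells of level $i$ is at most
$$
\frac{8T\omega_i}{M_i}=\frac{384Tu^2}{L_iR_i}\le\frac{2S}{n}.
$$
Hence there are at most $2S$ crowded cells over all levels.

Let $U_i$ be the union of the closures of the crowded cells of levels $j>i$. For $j>i$ we have $L_j\ge S/R_i$. The crowded cells of level $j$ therefore have total length at most
$$
8T\omega_j\le\frac{24TuR_i}{S}=\frac{R_i}{8nu}.
$$
It follows that $|U_i|\le R_i/(8u)$.

**Step 3: the slopes.** Let $F_i$ be the closed set consisting of

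- the endpoints of all cells of level $i$,
- the queries lying in uncrowded cells of level $i$, and
- the points of $U_i$ lying in crowded cells of level $i$.

Put $q_i(x)=\min\{1,\operatorname{dist}(x,F_i)/\omega_i\}$. Call the components of $\mathbb R\setminus F_i$ *gaps*. The integral of $1-q_i$ over any gap is at most $\omega_i$.

An uncrowded cell $I$ of level $i$ meets $F_i$ in a finite set and contains at most $M_i/(8\omega_i)+1$ gaps. Thus $\int_I(1-q_i)\le M_i/8+\omega_i\le M_i/2$, and the number $c_I=M_i/\int_Iq_i$ lies in $[1,2]$. For a crowded cell, put $c_I=1$. Define
$$
p_i(x)=u\,(1-c_Iq_i(x))\qquad(x\in I).
$$
This function equals $u$ on $F_i$, which contains all cell endpoints. It is therefore continuous. It is also $(2u/\omega_i)$-Lipschitz and satisfies $|p_i|\le u$. Its integral over each uncrowded cell is zero, and on crowded cells it takes values in $[0,u]$.

A gap in a crowded cell of level $i$ begins either at the left endpoint of that cell or at the right endpoint of a crowded cell of a higher level. So there are at most $2S$ such gaps. The integral of $p_i$ over all crowded cells of level $i$ is then at most
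$$
u\,(|U_i|+2S\omega_i)\le R_i/8+6Su^2.
$$
A bounded interval consists of whole cells and at most two partial cells. Each partial cell contributes at most $uM_i=R_i/16$ in absolute value. Hence
$$
\Big|\int_x^yp_i\Big|\le R_i/4+6Su^2\qquad(x,y\in\mathbb R). \tag{6}
$$

**Step 4: the instances.** Let $\chi_i(x)$ be $(x-z)/\omega_i$ clipped to $[-1,1]$, and let $l_i$ be a primitive of $\chi_ip_i$. Then $|l_i'|\le u\le1$, and $l_i'$ is Lipschitz with constant $3u/\omega_i=L_i$. Splitting an interval at $z\pm\omega_i$ and using (6) gives
$$
|l_i(x)-l_i(y)|\le R_i/2+12Su^2+2u\omega_i\le R_i/2+18Su^2\le R_i.
$$
After adding a constant, $l_i$ is an $(L_i,R_i)$-instance.

**Step 5: averaging.** Fix $t$. We have $p_i(x_t)=u$ unless $x_t$ lies in a crowded cell of level $i$ and in no crowded cell of a higher level. This exception occurs for at most one $i$, and in that case $p_i(x_t)\in[0,u]$.

By (5), $l_i'(x_t)=\operatorname{sgn}(x_t-z)\,p_i(x_t)$. Since $\eta_t\ge1$, the point $x_t-l_i'(x_t)/\eta_t$ lies between $x_t$ and $z$, and hence in $\mathcal K$. For instance $i$ we therefore have
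$$
\gamma_{i,t}=p_i(x_t),\qquad\sigma_{i,t}=|p_i(x_t)-\epsilon|.
$$
Using $u-\epsilon\le\epsilon$, we obtain
$$
\sum_{i=1}^n\gamma_{i,t}^2\ge(n-1)u^2,\qquad
\sum_{i=1}^n\sigma_{i,t}^2\le(n-1)(u-\epsilon)^2+\epsilon^2=\frac{n-1}{n}u^2.
$$
Consequently,
$$
\frac1n\sum_{i=1}^n\Big(T\sum_tw_t\gamma_{i,t}^2-C\sum_t\sigma_{i,t}^2\Big)\ge Tu^2\,\frac{(n-1)(n-C)}{n^2}\ge\frac{n-C}{384n^2}\,S.
$$
Some index $i$ attains at least this average. ∎

### A.3 Proof of Theorem 2

Fix an $(L,R)$-instance and write $A=A(L,R)$. Put $c=(k+C)/2$ and $c'=c/(c-1)$. Since $c>k$, we have $(k-1)c'<c$. Choose $\delta\in(0,1/8]$ so small that
$$
(k-1)(c'+2\delta^2)\le c(1-4\delta),\qquad k(c'+1)(4k+2)\,\delta\le C-c. \tag{7}
$$
Constants hidden in $O(\cdot)$ depend only on $k$ and $C$. For a set $I$ of iterations, define
$$
\mathcal E(I)=\sum_{t\in I}\sigma_t^2,\qquad\Pi(I)=\sum_{t\in I}(\gamma_t^2-c\sigma_t^2).
$$
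Let $\mathcal E$ denote the total squared error of the run.

**Arbitrary blocks.** Put $\hat\gamma_t=\|\mathcal G_{\mathcal K}(x_t,d_t,\eta_t)\|$. By Proposition 1(a),
$$
\gamma_t^2-c\sigma_t^2\le(\hat\gamma_t+\sigma_t)^2-c\sigma_t^2\le c'\hat\gamma_t^2. \tag{8}
$$
By Proposition 1(a) and (c), a closing iteration satisfies
$$
\gamma_t^2\le2LR,\qquad\hat\gamma_t^2\le4LR+2\sigma_t^2. \tag{9}
$$
The regular iterations of a block have $\sum\hat\gamma_t^2<s$. Hence every block $I$, finished or not, satisfies
$$
\Pi(I)\le c's+2LR. \tag{10}
$$
Moreover, at the start of each cycle, $Z$ is at least the sum of all earlier $\hat\gamma_t^2$.

**Early cycles.** Put $Z_*=A/\delta^3$. Call a cycle *early* if it starts with $Z<Z_*$, and *late* otherwise. Since $Z$ increases, all early cycles come first. By (8), the iterations before the last early cycle contribute at most $c'Z_*$ to $\Pi$. By (10), the last early cycle contributes at most $k(c'\delta Z_*+2LR)$. The early cycles therefore contribute $O(A)$ in total.

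**Finished late cycles.** In a late cycle, $LR\le A\le S=\delta^2s$. By (3), one of its blocks, say $I$, has
$$
L/\eta\le\delta,\qquad\eta R\le S/\delta=\delta s.
$$
Apply Proposition 1(b) with parameter $\eta$ to every iteration of $I$, including the closing one. The function values telescope, because $x_{t+1}=v_t$ in all iterations but the last. Also $\sum_{t\in I}a_t^2\ge s$. Dropping the nonnegative term $\gamma^2$ of the closing iteration, we get
$$
\sum_{t\in I\text{ regular}}\gamma_t^2+(1-\delta)s\le2\delta s+\mathcal E(I).
$$
By (9), the closing iteration has $\gamma_t^2\le2\delta^2s\le\delta s$. Therefore
$$
0\le\sum_{t\in I}\gamma_t^2\le\mathcal E(I)-(1-4\delta)s.
$$
It follows that $\mathcal E(I)\ge(1-4\delta)s\ge s/2$ and
$$
\Pi(I)\le-(1-4\delta)s-(c-1)\mathcal E(I)\le-c(1-4\delta)s.
$$
By (10), each other block contributes at most $(c'+2\delta^2)s$. The first condition in (7) shows that the whole cycle contributes at most $0$.

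**The unfinished cycle.** Suppose the run stops during a late cycle that started with counter value $Z$. The initial counter is at most $Z_*$, since $A\ge1$. By (9), the first late cycle starts with a counter of at most
$$
(1+k\delta)Z_*+4kLR+2\mathcal E(\text{early cycles}).
$$
A finished late cycle $I'$ has $\mathcal E(I')\ge s/2$. It increases the counter by at most
$$
k(s+4LR)+2\mathcal E(I')\le2ks+2\mathcal E(I')\le(4k+2)\,\mathcal E(I').
$$
Thus $Z\le O(A)+(4k+2)\mathcal E$. By (10) and the second condition in (7), the unfinished cycle contributes at most
$$
k(c'+1)\delta Z\le O(A)+(C-c)\mathcal E.
$$

Adding all contributions gives $\sum_t\gamma_t^2-c\,\mathcal E\le O(A)+(C-c)\mathcal E$, which is the claim. ∎

### A.4 Proof of Theorem 3

Theorem 1 with $n=k+1$ shows that (i) implies (ii).

Assume (ii). After replacing $A$ by $A/b$, we may take $b=1$. Choosing all pairs equal gives $A(L,R)\ge LR$. For $S\ge1$, consider the family of nonempty intervals
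$$
\mathcal I_S=\{[L,S/R]:A(L,R)\le S\}.
$$
Suppose that $k+1$ of them were pairwise disjoint. Ordering them from left to right would give $L_jR_i>S$ for all $i<j$, while $\max_iA(L_i,R_i)\le S$. This contradicts (ii).

The classical greedy argument, attributed to Gallai, now gives $k$ points that meet every member of $\mathcal I_S$. We include it because the family may be infinite. If the family is empty, use the point $1$. Otherwise let $h\ge1$ be the infimum of the right endpoints, and remove all intervals containing $h$. Every remaining interval has its left endpoint above $h$. Any finitely many of them therefore lie strictly to the right of some member of the original family. So at most $k-1$ of the remaining intervals are pairwise disjoint, and induction applies.

Call the resulting points $h_1(S),\dots,h_k(S)$. They satisfy (3), so Theorem 2 gives (i). ∎

### A.5 Proofs of Corollaries 1 and 2

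*Corollary 1(a).* The inequality $A_k(L,R)\le S$ holds exactly when some $i$ satisfies $L\le S^{i/(k+1)}$ and $R\le S^{1-i/(k+1)}$. This gives both (3) and $A_k\ge LR$, so Theorem 2 applies.

Put $P=LR$ and choose $i\in\{1,\dots,k\}$ with $P^{(i-1)/k}\le L\le P^{i/k}$. Then $R\le P^{(k+1-i)/k}$, and hence $A_k(L,R)\le P^{1+1/k}$.

*Corollary 1(b).* Apply Theorem 1 with $n=k+1$, $L_i=P^{(i-1)/k}$ and $R_i=P/L_i$. For these pairs, $\min_{i<j}L_jR_i=P^{1+1/k}$. ∎

*Corollary 2.* Fix an integer $n>\max\{C,1\}$. The ratios $\hat L=L/\sqrt{A(L,R)}$ and $\hat R=R/\sqrt{A(L,R)}$ do not change when $(L,R)$ is scaled up. It suffices to show that both are bounded.

Suppose that $\hat L$ is unbounded, and let $M>0$. Choose $n$ pairs one after another so that $\hat L_j\hat R_i\ge M$ for all $i<j$. Scale them up until they share a common value $A_0$ of $A$. Then $L_jR_i\ge MA_0$ for all $i<j$, and Theorem 1 gives
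$$
A_0\ge\frac{n-C}{384n^2}\,MA_0.
$$
This is false for large $M$. If $\hat R$ is unbounded, choose the pairs in the order $n,n-1,\dots,1$ and argue in the same way. ∎

### A.6 Proof of Lemma 1

Write $\sigma'_t=\|d'_t-\nabla l(y_t)\|_*$.

(a) In a regular iteration, $\|d'_t-d_t\|_*\le\sigma_t+\sigma'_t+La_t/(2\eta)$. The regular iterations have $\sum a_t^2<s$. The triangle inequality in $\ell_2$ therefore gives
$$
\sqrt s/8<\sqrt Q\le\sqrt{2\mathcal E_{\rm b}}+\sqrt s/32.
$$
Hence $\mathcal E_{\rm b}\ge9s/2048\ge s/256$.

(b) We first study one regular iteration and omit its index. Let $F(\theta)=f(x+\theta(v-x))$, and let $F'$ be its right derivative. The probe is $y=x+\theta(v-x)$, with $\theta$ uniform on $[0,1/2]$. Define
$$
\xi=\max\{0,\ \eta F'(\theta)+a^2\}.
$$
Let $\bar\xi$ be the mean of $\xi$, conditionally on everything before $\theta$ is drawn. We claim that
$$
\bar\xi\ge a^2-2\eta\,(F(0)-F(1/2)),\qquad
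\xi\le a\,\|\nabla l(y)-d\|_*,\qquad
\xi\le a^2+2\eta R+a\sqrt{2LR}. \tag{11}
$$

The first inequality follows by integrating $F'$ over $[0,1/2]$.

For the second, consider the convex function $\varrho(\theta)=\theta\langle d,v-x\rangle+r(x+\theta(v-x))$. The first line of (4) gives $\varrho(1)-\varrho(\theta)\le-(1-\theta)a^2/\eta$. By convexity, $\varrho'(\theta)\le-a^2/\eta$. It remains to use $F'(\theta)=\varrho'(\theta)+\langle\nabla l(y)-d,v-x\rangle$.

For the third, we may assume $v\ne x$. For $0<\tau\le1/2$, smoothness of $l$ and convexity of $r$ give
$$
R\ge F(\theta+\tau)-F(\theta)\ge\tau F'(\theta)-\tfrac12L\tau^2\|v-x\|^2.
$$
Taking $\tau=\min\{1/2,\sqrt{2R/L}/\|v-x\|\}$ yields $F'(\theta)\le2R+\sqrt{2LR}\,\|v-x\|$. This proves (11).

Call an iteration *small* if $a_t^2\le s/64$. Suppose that some iteration of the block, regular or closing, is not small. Proposition 1(a) and (c), applied with parameter $\eta$, then give
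$$
\sigma_t\ge\sqrt s/8-\sqrt{2s}/64\ge\sqrt s/16.
$$
In that case $\mathcal E_{\rm b}\ge s/256$.

In a small regular iteration, (11) gives $0\le\xi_t\le s/32$. Whether an iteration is small and regular is known before its probe is drawn. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$
\exp\Big(\frac{32}{s}\sum(\bar\xi_t/2-\xi_t)\Big),
$$
with the sum over the small regular iterations so far, is a nonnegative supermartingale starting at $1$. By the maximal inequality for such processes, the sum stays below $s/8$ throughout the block, except with probability at most $e^{-4}$.

Suppose that the sum stays below $s/8$, that all iterations are small, and that the block reports down. Since the closing iteration is small, the regular iterations have $\sum a_t^2\ge63s/64$. The first inequality in (11) telescopes to
$$
\sum\bar\xi_t\ge63s/64-2\eta R\ge3s/4.
$$
Hence $\sum\xi_t\ge s/4$. On the other hand, the second inequality in (11) and the Cauchy–Schwarz inequality give
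$$
\sum\xi_t\le\sqrt s\,\big(\sqrt Q+\sqrt{\mathcal E_{\rm b}}\big)\le s/8+\sqrt{s\,\mathcal E_{\rm b}}.
$$
Thus $\mathcal E_{\rm b}\ge s/64$. ∎

### A.7 Proof of Theorem 4

Let $\mathcal E$ be the total squared error, including the probes. We may assume $\mathbb E[\mathcal E]<\infty$. Constants hidden in $O(\cdot)$ are absolute.

The number $m=m(Z)$ of blocks in a cycle is nondecreasing in $Z$ and is $O(\ln\ln(16Z))$. We can therefore choose $Z_*=O(LR\ln\ln(16LR))$ with $Z_*\ge2$ such that
$$
Z\ge Z_*\quad\Longrightarrow\quad Z/m(Z)\ge2^{17}LR.
$$
Let $Z_\nu$ be the counter at the start of cycle $\nu$. Call this cycle *late* if $Z_\nu\ge Z_*$. Let $N$ be the first cycle that is not finished within $T$ queries, and let $Y$ be the sum of $Z_\nu$ over the finished late cycles.

**Reduction to $Y$.** By (9), a cycle adds at most $Z_\nu+4m(Z_\nu)LR+2\mathcal E$ to the counter. Also $4m(Z_\nu)LR\le\max\{Z_\nu,Z_*\}$. Hence
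$$
Z_{\nu+1}\le3\max\{Z_\nu,Z_*\}+2\mathcal E. \tag{12}
$$
At most $T$ cycles are finished, so $Y$ is integrable. Applying (12) to cycle $N-1$, or using $Z_1\le Z_*$ if $N=1$, gives
$$
Z_N\le3Y+3Z_*+2\mathcal E. \tag{13}
$$
Define $\hat\gamma_t$ as in A.3. The estimate behind (12) also shows that $\sum_t\hat\gamma_t^2\le3\max\{Z_N,Z_*\}+2\mathcal E$, where the sum is over the queries that are not probes. By Proposition 1(a) and (13), the same queries satisfy
$$
\sum_t\gamma_t^2=O(Y+Z_*+\mathcal E). \tag{14}
$$

**Wrong reports.** Let $j_*$ be the integer with $16L\le2^{j_*}<32L$. In a late cycle, $j_*\in\{0,\dots,J\}$. Call a report at index $j$ *wrong* if it is up with $j\ge j_*$, or down with $j\le j_*$. These are exactly the reports that halve the weight of $j_*$.

Each report halves a set carrying at least half of the total weight. So if a finished late cycle has $M$ wrong reports, then $2^{-M}\le(J+1)(3/4)^m$. This gives
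$$
M\ge m\log_2(4/3)-\log_2(J+1)\ge m/5.
$$

Call a block of a late cycle *unlucky* if its report is wrong and its squared error is below $s/256$. For $j\ge j_*$, Lemma 1(a) applies. For $j\le j_*$, we have $R\max\{2^j,L\}\le32LR\le s/4096$, so Lemma 1(b) applies. Thus each block of a late cycle is unlucky with conditional probability at most $e^{-4}$.

Let $V$ be the sum of the budgets $s$ of the unlucky blocks. In a finished late cycle, the blocks with wrong reports have total budget at least $Z_\nu/5$. Hence
$$
Y/5\le256\,\mathcal E+V.
$$
The budget of a block is known when it starts. The budgets of all blocks started in late cycles sum to at most $Y+Z_N$. By (13),
$$
\mathbb E[V]\le e^{-4}\,\mathbb E[Y+Z_N]\le e^{-4}\,\mathbb E[4Y+3Z_*+2\mathcal E].
$$
Since $20e^{-4}<1/2$, the last two displays give $\mathbb E[Y]=O(Z_*+\mathbb E[\mathcal E])$.

At least half of the $T$ queries are not probes, so $Tw_t\le2$ for each of them. Taking expectations in (14) completes the proof. ∎

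### A.8 Proof of Theorem 5

Put
$$
\rho=\frac1{8(C+1)},\qquad\Gamma=\frac{\sqrt{\rho P}}2,\qquad T=\Big\lfloor\frac14\log_2\ln P\Big\rfloor,\qquad\Lambda=\frac{2^{T+2}}\rho,\qquad N=\Big\lceil\frac{4^T}\rho\Big\rceil.
$$
For fixed $C$, we have $N\ln\Lambda=O(\sqrt{\ln P}\,\ln\ln P)$. Thus $T\ge1$ and $\Lambda^N\le P$ for all large $P$.

**A random instance.** Draw $j$ uniformly from $\{1,\dots,N\}$ and set $R=\Lambda^j$, $L=P/R$ and $M=R/\Gamma$. Then $L,R\ge1$. Partition $\mathbb R$ into cells of length $M$ with a uniformly random offset, and give each cell an independent uniform sign $\varepsilon$.

The oracle answers $d(x)=\varepsilon\Gamma$ on the first half of a cell and $d(x)=-\varepsilon\Gamma$ on the second half. Let $H$ be the set of all endpoints and midpoints of cells, and define
$$
l'(x)=d(x)\min\Big\{1,\frac{4\operatorname{dist}(x,H)}{\rho M}\Big\}.
$$
This function is Lipschitz with constant $4\Gamma/(\rho M)=L$. Its integral over each cell is zero, and within a cell its primitive moves by at most $\Gamma M/2=R/2$ from its value at the endpoints. A suitable primitive $l$ is therefore an $(L,R)$-instance.

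Call $x$ a *ramp point* if $\operatorname{dist}(x,H)<\rho M/4$. A fixed point is a ramp point with probability $\rho$. At a ramp point the error is at most $\Gamma$. At every other point the error is zero and $|l'|=\Gamma$.

**Few queries are ramp points.** Fix the random choices of the method. Every answer is $\pm\Gamma$, so its possible queries form a set $X$ of fewer than $2^T$ points. This set does not depend on the instance.

The intervals $(M/\Lambda,M]$ are disjoint for different $j$. So with probability at least $1-4^T/N\ge1-\rho$, no distance between two points of $X$ lies in $(M/\Lambda,M]$. Fix such a $j$. Then $X$ splits into clusters of diameter at most $M/\Lambda$, and different clusters are more than $M$ apart. Choose one representative from each cluster.

Consider an auxiliary run in which each query receives the answer at its representative. The representatives lie in distinct cells. Conditionally on the offset, their answers are therefore independent and uniform on $\{\pm\Gamma\}$. It follows that the queries and output probabilities of the auxiliary run are independent of the offset. Conditionally on them, each query is a ramp point with probability $\rho$.

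The true and auxiliary runs agree unless some representative is within distance $M/\Lambda$ of $H$. This has probability at most $2^T\cdot4/\Lambda=\rho$. Including the exceptional values of $j$, the true run satisfies
$$
\mathbb E\sum_tw_t\mathbf 1\{x_t\text{ is a ramp point}\}\le3\rho,\qquad
\mathbb E\sum_t\mathbf 1\{x_t\text{ is a ramp point}\}\le3\rho T.
$$

**Conclusion.** Averaging also over the random choices of the method gives
$$
\mathbb E\Big[T\sum_tw_t\gamma_t^2-C\sum_t\sigma_t^2\Big]\ge T\Gamma^2\,(1-3\rho-3C\rho)=\frac{5\rho}{32}\,TP.
$$
Every instance in the construction has $LR=P$. The guarantee therefore bounds the left-hand side by $\sup_{LR=P}A(L,R)$. Since $T$ has order $\ln\ln P$, the theorem follows. ∎
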